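# Federated LoRA with Many Clients: Moment Thresholds and Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bounded gradient variance across clients, the number of rounds that federated averaging needs does not grow with the number $N$ of clients. We show that this fails for low-rank adaptation (LoRA), and we determine the exact growth. Consider full-batch federated LoRA with $K$ local steps and factor averaging, and suppose that client gradient deviations have a bounded $p$-th moment, $p\ge2$. For fixed $K$ and fixed accuracy, the worst-case round complexity is $\Theta(N^{\alpha(K,p)})$, with an explicit exponent. Under bounded variance, the exponents for $K=1,2,3,4,5$ are $0,\frac16,\frac13,\frac7{18},\frac5{12}$. The complexity is bounded in $N$ if and only if $p\ge3^{K-1}$. For $K\ge\log N$, it is $\Theta(N^{1/p}/\log N)$. The upper bounds allow nonconvex losses and assume no bound on the factors or client gradients. The lower bounds use convex losses and hold for every stepsize sequence. Changing the local update on a small fraction of clients removes the dependence on $N$.

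## 1 Introduction

Federated averaging (FedAvg) trains a shared model by alternating local gradient steps with server averaging (McMahan et al., 2017). Its standard analysis measures heterogeneity by the variance of the client gradients. Once this variance is fixed, adding clients does not worsen the convergence guarantee (Karimireddy et al., 2020; Koloskova et al., 2020). Federated LoRA applies the same procedure to the two factors of a low-rank update $BA$ (Hu et al., 2021).

Anonymous (2026) recently analyzed federated LoRA under weight-space smoothness and bounded variance. Although their heterogeneity assumption concerns an average, their stepsize condition involves the *largest* client gradient, which can be $\sqrt N$ times the standard deviation. Their Appendix A.2 explains why their proof cannot replace this maximum by an average, and their adaptive learning rates also use it. The maximum might be an artifact, since the client that attains it has weight only $1/N$. Our question is: *At a fixed level of heterogeneity, does federated LoRA become slower as the number of clients grows?*

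In the worst case it does, and for fixed $K\ge2$ neither the maximum nor the variance gives the right order. Our contributions are:

- We bound each client's drift by an explicit polynomial in its initial gradient norm. The bound holds at every stepsize, even when local training is unstable. It yields an $\varepsilon$-stationary point in $O(\varepsilon^{-6}+N^{\alpha}\varepsilon^{-5})$ rounds without trajectory assumptions.
- We construct convex problems on which every stepsize sequence needs $\Omega(N^\alpha)$ rounds, including sequences chosen with full knowledge of the losses. This identifies $3^{K-1}$ as the critical moment of heterogeneity.
- We prove matching bounds of order $N^{1/p}/\log N$ for $K\ge\log N$, so dividing a round into many small steps does not remove the effect. A simple client-side test does remove it.

## 2 Related Work

**Convergence of LoRA.** Mu & Klabjan (2025) prove an $O(1/\log T)$ rate for the squared gradient norm of centralized LoRA, and Wang et al. (2026) improve it to a polynomial rate. For federated LoRA, Anonymous (2026) obtains $O(1/\log T)$ in general, and $O(T^{-2/3})$ when the factors and the largest client gradient stay bounded. Like the last two works, we control factor growth through the total decrease of the objective. Other federated analyses assume bounded gradients (Peng et al., 2026; Zhang et al., 2026). Huang et al. (2026) let the LoRA scaling coefficient depend on $N$ to stabilize gradient magnitudes, which is a different question from round complexity.

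**Lower bounds for local training.** The cost of client drift for globally smooth objectives is well studied (Karimireddy et al., 2020; Glasgow et al., 2022). We borrow from this literature the use of linear terms that cancel in the global loss. Charles & Konečný (2020) observe that a local stepsize can suit the average loss and still be too large for individual clients. We quantify how much individual instability factor averaging can tolerate.

**Rare events and superlinear gradients.** Hutzenthaler et al. (2011) show that rare, rapidly growing trajectories destroy the moments of Euler's method for stochastic equations with superlinear drift. Wang et al. (2026) give a finite-variance oracle under which LoRA-SGD has infinite expected gradient norm. Our lower bound uses a related growth mechanism in a deterministic finite average, where the outliers affect every round. To our knowledge, the moment threshold and the exponents in $N$ are new.

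## 3 Theoretical Analysis

Matrix norms are Frobenius norms, logarithms are natural, and $u_+=\max\{u,0\}$.

### 3.1 Problem formulation and assumptions

Let $F=\frac1N\sum_iF_i$, where $F_i:\mathbb R^{d_1\times d_2}\to\mathbb R$. Stack the factors $B\in\mathbb R^{d_1\times r}$ and $A\in\mathbb R^{r\times d_2}$ as $V=[B^\top,A]^\top$. Write $g(V)=BA$, $J_i=F_i\circ g$ and $J=F\circ g$. Round $t$ of federated LoRA is

$$V^i_{t,0}=V_t,\qquad V^i_{t,k+1}=V^i_{t,k}-\eta_t\nabla J_i(V^i_{t,k}),\qquad V_{t+1}=\frac1N\sum_{i=1}^NV^i_{t,K}.\tag{1}$$

**Assumption 3.1** (Smoothness). Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.2** (Lower bound and initialization). We have $F\ge F^\star$, $\|V_0\|\le R_0$ and $J(V_0)-F^\star\le E_0$.

**Assumption 3.3** (Moment dissimilarity). For some $p\in[2,\infty)$ and $\sigma>0$, and every $W$,

$$\frac1N\sum_{i=1}^N\|\nabla F_i(W)-\nabla F(W)\|^p\le\sigma^p.$$

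The case $p=2$ is bounded variance. Our upper bounds use Assumption 3.3 only at server iterates, as in Anonymous (2026).

### 3.2 Round complexity and the client exponent

Let $\tau_\varepsilon=\min\{t:\|\nabla J(V_t)\|\le\varepsilon\}$. With $L,\sigma,R_0,E_0,\varepsilon$ fixed, define

$$\mathcal T_{K,p}(N)=\sup_{\text{instances}}\ \inf_{\eta_0,\eta_1,\ldots>0}\ \tau_\varepsilon .$$

The supremum is over all dimensions, ranks, losses and initializations that satisfy the assumptions with $N$ clients.

For $1\le j\le K$, put $n_j=j\,3^{K-j}$ and $\ell_j=(3^{K-j}-1)/2$. Set $\alpha(1,p)=0$, and for $K\ge2$ set

$$\alpha=\alpha(K,p)=\max_{1\le j\le K}\frac{(n_j/p-1)_+}{n_j+\ell_j-1}.\tag{2}$$

We have $0\le\alpha<1/p$. The largest $n_j$ is $n_1$, so $\alpha=0$ exactly when $p\ge3^{K-1}$. The term $j=K$ shows that $\alpha\to1/p$ as $K\to\infty$.

| Local steps $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
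|---|---|---|---|---|---|---|---|
| Exponent $\alpha(K,2)$ | 0 | 1/6 | 1/3 | 7/18 | 5/12 | 17/39 | 7/15 |
| Critical moment $3^{K-1}$ | 1 | 3 | 9 | 27 | 81 | 243 | 19683 |

### 3.3 Main results

We first bound the drift of one client, then average this bound, and finally derive convergence guarantees and matching lower bounds. Proofs are in Appendix A.

For a fixed round, write $\eta=\eta_t$, $h=K\eta$ and $G_i=\|\nabla F_i(g(V_t))\|$. Define the drift error $D_t$ by

$$V_{t+1}=V_t-h\big(\nabla J(V_t)+D_t\big).$$

**Step 1: Drift without local stability.** Following the classical method of majorants, define polynomials in $x,\mu$ by

$$P_0=1,\qquad P_{k+1}=P_k\Big(1+x+\frac\mu2(P_k^2-1)\Big),\qquad Q_K=P_K-1-Kx.\tag{3}$$

**Lemma 3.4** (Drift of one client). *Under Assumption 3.1, if $\|V_t\|\le R$, then for every $\eta>0$,*

$$\|V^i_{t,K}-V_t+h\nabla J_i(V_t)\|\le R\,Q_K(\eta G_i,\eta LR^2).$$

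**Step 2: Averaging over clients.** Each monomial of $Q_K$ contributes a moment of the $G_i$. Moments above order $p$ may grow with $N$, but they come with higher powers of the stepsize. The exponent $\alpha$ balances these two effects.

**Lemma 3.5** (Average drift). *Suppose Assumption 3.1 holds and*

$$\|V_t\|\le R,\qquad \frac1N\sum_iG_i^p\le\Gamma^p.\tag{4}$$

*Let $\theta=5h(\Gamma+LR^2)$.*

*(a) If $\theta N^\alpha\le1$, then $\|D_t\|\le5R\Gamma\max\{\theta,(\theta N^\alpha)^2\}$.*

*(b) If $a\ge1$, $h\Gamma N^{1/p}\le a$ and $hLR^2\le e^{-2a-2}$, then $\|D_t\|\le e^{3a+3}hR\Gamma(\Gamma+LR^2)$.*

**Step 3: Convergence and its limits.** Given $\varepsilon>0$, set

$$\Gamma=\sigma+\sqrt{2LE_0},\qquad R=R_0+\frac{3E_0}{\varepsilon},\qquad\delta=\min\Big\{1,\frac{\varepsilon}{20R\Gamma}\Big\}.\tag{5}$$

**Theorem 3.6** (Upper bounds). *Suppose Assumptions 3.1–3.3 hold.*

*(a) For all $N$ and $K$, the constant stepsize $\eta=\dfrac{\min\{\delta,\sqrt\delta\,N^{-\alpha}\}}{5K(\Gamma+LR^2)}$ gives*

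$$\tau_\varepsilon\le\frac{10E_0(\Gamma+LR^2)}{\varepsilon^2}\max\Big\{\frac1\delta,\frac{N^\alpha}{\sqrt\delta}\Big\}.\tag{6}$$

*(b) There is $N_0=N_0(p,L,\sigma,R_0,E_0,\varepsilon)$ such that, for all $N\ge N_0$ and all $K$, the constant stepsize $\eta=\log N/(4pK\Gamma N^{1/p})$ gives*

$$\tau_\varepsilon\le\frac{8pE_0\Gamma}{\varepsilon^2}\cdot\frac{N^{1/p}}{\log N}.$$

For $\varepsilon\le1$, the bound (6) is $O(\varepsilon^{-6}+N^\alpha\varepsilon^{-5})$. With the stepsize chosen for a horizon $T$, this reads

$$\min_{t\le T}\|\nabla J(V_t)\|^2=O\big(T^{-1/3}+(N^\alpha/T)^{2/5}\big).$$

If the generated server iterates are assumed to lie in a fixed ball, the proof also works with its radius as $R$. The rate is then $O(T^{-2/3}+(N^\alpha/T)^{4/5})$, with no assumed bound on the largest client gradient.

**Theorem 3.7** (Lower bounds for all stepsizes). *Fix $p\ge2$ and $\sigma>0$. For every sufficiently large $N$, there are convex losses on $2\times2$ matrices and a rank-one initialization that satisfy Assumptions 3.1–3.3 with $L=3$, $R_0=5$, $E_0=8$, and have the following property. For every sequence of positive stepsizes,*

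$$\|\nabla J(V_t)\|>1\qquad\text{and}\qquad J(V_t)-\min J\ge\tfrac12$$

*in each of these cases:*

*(a) $\alpha(K,p)>0$, $N\ge N_1(K,p,\sigma)$ and $t\le c\,N^{\alpha}$, where $c=c(K,p,\sigma)>0$;*

*(b) $K\ge\log N$, $N\ge N_2(p,\sigma)$ and $t\le\sigma N^{1/p}/(16000\log N)$.*

The instance is fixed before the stepsizes are chosen. The theorem therefore covers line searches and rules based on factor or gradient norms. Combining the two theorems gives our main result.

**Corollary 3.8** (Exact dependence on the number of clients). *Fix $p\ge2$, $\sigma>0$, $L\ge3$, $R_0\ge5$, $E_0\ge8$ and $0<\varepsilon\le1$. As $N\to\infty$,*

$$\mathcal T_{K,p}(N)=\begin{cases}\Theta\big(N^{\alpha(K,p)}\big)&\text{for fixed }K,\\[2pt]\Theta\big(N^{1/p}/\log N\big)&\text{uniformly over }K\ge\log N.\end{cases}$$

*In particular, for fixed $K$, the round complexity is bounded in $N$ if and only if $p\ge3^{K-1}$.*

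### 3.4 Additional discussion

**The role of the factorization.** For local gradient descent directly on $W$, the analogue of Lemma 3.4 has right side $G_i[(1+\eta L)^K-1-hL]/L$. This is linear in $G_i$, so only the average gradient norm matters. With LoRA, already

$$Q_2=x^2+\mu x+\tfrac32\mu x^2+\tfrac12\mu x^3.$$

Through the last term, one client with $G_i\asymp\sqrt N$ contributes order $\eta^4\sqrt N$ to the server update. The useful part of the update has order $\eta$. The two are comparable at $\eta\asymp N^{-1/6}$. In general, the index $j$ in (2) describes $j$ steps that multiply a client's factors by $\eta G_i$, followed by $K-j$ steps that cube their size and multiply it by $\eta$.

**A client-side remedy.** Consider the following *guarded* version of (1). If $5hG_i>1$, client $i$ returns $V_t-h\nabla J_i(V_t)$. Otherwise it takes its usual $K$ steps. No gradient is clipped or discarded, and no extra communication is needed.

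**Proposition 3.9** (Guarded local training). *Suppose Assumptions 3.1–3.3 hold with $p=2$, and take $h=\delta/[5(\Gamma+LR^2)]$. For all $N$ and $K$, the guarded method satisfies*

$$\tau_\varepsilon\le\frac{10E_0(\Gamma+LR^2)}{\varepsilon^2\delta}.$$

*In each round before $\tau_\varepsilon$, the guard affects at most a fraction $\delta^2$ of the clients.*

Setting $K=1$ for everyone also removes the dependence on $N$. The proposition shows that it suffices to do so for a small fraction of the clients.

## 4 A Hard Convex Instance

We now give the instance for Theorem 3.7. Let

$$H=\frac{\sigma N^{1/p}}{500},\qquad b=\frac{202H}{N-4},\qquad m(W)=\Big(W_{22}-\frac{W_{11}}4-H\Big)_+ .$$

Define $\varphi$ by $\varphi(1)=0$ and $\varphi'(w)=\min\{1,(w-1)_+\}$. There are four *outliers*, indexed by $q\in\{H,100H\}$ and a sign, and $N-4$ identical *ordinary* clients:

$$\begin{aligned}F_{q,\pm}(W)&=\tfrac12m(W)^2-q\,(W_{11}\pm W_{12}\pm W_{21}+W_{22}),\\ F_{\rm ord}(W)&=\tfrac12m(W)^2+\varphi(W_{11})+b\,(W_{11}+W_{22}).\end{aligned}$$

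The linear terms cancel in the average, leaving

$$F(W)=\tfrac12m(W)^2+(1-4/N)\,\varphi(W_{11}).\tag{7}$$

Initialize $B_0=A_0^\top=(3,0)^\top$. All weight-space gradients are symmetric matrices, so every iterate has the form $B=A^\top=(y,z)^\top$. Outlier $(q,+)$ follows

$$y^+=y+\eta qs+\tfrac14\eta my,\qquad z^+=z+\eta qs-\eta mz,\tag{8}$$

where $s=y+z$ and $m=(z^2-y^2/4-H)_+$. Outlier $(q,-)$ follows its mirror image under $z\mapsto-z$. An ordinary client that starts with $z=0$ keeps $z=0$ and follows

$$y^+=\big(1-\eta(\varphi'(y^2)+b)\big)y.\tag{9}$$

The server therefore stays at points $(Y_t,0)$, and making progress requires decreasing $Y_t$. The next two lemmas show that the outliers push in the opposite direction. In both, $y_k$ is the first coordinate of (8) after $k$ steps from $(Y,0)$.

**Lemma 4.1** (Outward motion). *If $Y>0$, then for both values of $q$ and all $\eta>0$, we have $y_{k+1}\ge(1+\eta q/4)y_k$ for every $k\ge0$.*

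**Lemma 4.2** (Cubic growth). *If $Y>0$ and $\eta H\ge100^K$, then for at least one value of $q$, we have $y_{k+1}\ge\eta y_k^3/32$ for all $1\le k<K$.*

A carefully chosen stepsize can make the terms of $z^+$ cancel and so interrupt the cubic growth. We use two values of $q$ because, when $\eta H\ge100^K$, no stepsize can do this for both.

## 5 Conclusion

The LoRA factorization makes $K$ local steps sensitive to moments of client heterogeneity up to order $3^{K-1}$. Below that order, the worst-case round complexity grows as an explicit power of the number of clients, and no choice of shared stepsizes avoids this.

Our bounds are sharp in $N$ at fixed accuracy. We do not claim sharpness in $\varepsilon$, or for $K$ that grows more slowly than $\log N$. The lower bounds are asymptotic and use a balanced nonzero initialization. Whether the same exponents are necessary when $B_0=0$, and how large the effect is on real data, remain open.

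## A Proofs for the Theoretical Analysis

### A.1 Local drift

#### A.1.1 Proof of Lemma 3.4

*Proof.* Let $\mathcal M(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, whose operator norm is at most $\|Z\|$. The chain rule gives $\nabla J_i(U)=\mathcal M(\nabla F_i(g(U)))\,U$. The identity

$$2(BA-B'A')=(B-B')(A+A')+(B+B')(A-A')$$

and Cauchy–Schwarz give $\|g(U)-g(V)\|\le\frac12\|U-V\|\,\|U+V\|$. Moreover,

$$\nabla J_i(U)-\nabla J_i(V_t)=\mathcal M\big(\nabla F_i(g(U))-\nabla F_i(g(V_t))\big)U+\mathcal M\big(\nabla F_i(g(V_t))\big)(U-V_t).$$

Hence, whenever $\|U-V_t\|\le d$,

$$\|\nabla J_i(U)-\nabla J_i(V_t)\|\le\frac L2\,d\,(2R+d)(R+d)+G_id.\tag{10}$$

Evaluate the $P_k$ at $x=\eta G_i$ and $\mu=\eta LR^2$. We show by induction that $\|V^i_{t,k}-V_t\|\le R(P_k-1)$. This holds at $k=0$. If it holds at $k$, then (10) gives

$$\eta\|\nabla J_i(V^i_{t,k})-\nabla J_i(V_t)\|\le R\Big[\frac\mu2P_k(P_k^2-1)+x(P_k-1)\Big]=R(P_{k+1}-P_k-x).\tag{11}$$

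Since $\eta\|\nabla J_i(V_t)\|\le Rx$, the next step has length at most $R(P_{k+1}-P_k)$, which completes the induction. Summing (11) over $0\le k<K$ proves the lemma. □

#### A.1.2 The monomials of the drift polynomial

**Lemma A.1.** *Write $Q_K=\sum c_{n\ell}x^n\mu^\ell$. All coefficients are nonnegative. If $c_{n\ell}>0$, then*

$$n\ge1,\qquad n+\ell\ge2,\qquad n/p-1\le\alpha\,(n+\ell-1).$$

*Proof.* Since $Q_1=0$, assume $K\ge2$. By induction in (3), $P_k$ has nonnegative coefficients, $P_k(0,\mu)=1$, and the terms of $P_k$ of total degree at most one are $1+kx$. This proves everything except the last inequality.

Put $\beta=1/p-\alpha>0$, and give $x^n\mu^\ell$ the weight $n\beta-\ell\alpha$. The last inequality says that this weight is at most $1-\alpha$. Let $w_k$ be the largest weight of a monomial in $P_k$. Then $w_1=\beta$, and (3) gives

$$w_{k+1}\le\max\{f_1(w_k),f_2(w_k)\},\qquad f_1(w)=w+\beta,\quad f_2(w)=3w-\alpha.$$

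Both maps are increasing, and $f_2\circ f_1=f_1\circ f_2+2\beta$. Any composition of these maps can therefore only increase if all applications of $f_1$ are performed first. It follows that

$$w_K\le\max_{1\le j\le K}f_2^{\circ(K-j)}(j\beta)=\max_{1\le j\le K}(n_j\beta-\ell_j\alpha)\le1-\alpha,$$

where the last step is (2). □

#### A.1.3 Proof of Lemma 3.5

*Proof.* (a) Take $x=\mu=1/(5K)$. If $P_k\le2$, then $P_{k+1}-P_k\le2(1+3/2)/(5K)=1/K$. Thus $P_k\le1+k/K$ for $k\le K$, and

$$\sum c_{n\ell}(5K)^{-n-\ell}\le1.\tag{12}$$

Lemma 3.4 and (12) give

$$\|D_t\|\le\frac Rh\max_{c_{n\ell}>0}\ \frac1N\sum_i(5hG_i)^n(5hLR^2)^\ell.$$

We also have $\frac1N\sum_iG_i^n\le\Gamma^nN^{(n/p-1)_+}$. For $n\le p$ this is Jensen's inequality, and for $n>p$ it follows from $\max_iG_i\le N^{1/p}\Gamma$. Therefore

$$\|D_t\|\le5R\Gamma\max_{c_{n\ell}>0}\theta^{n+\ell-1}N^{(n/p-1)_+}.$$

A term with $n\le p$ is at most $\theta$, since $\theta\le1$ and $n+\ell\ge2$. A term with $n>p$ has $n\ge3$. By Lemma A.1 it is at most $(\theta N^\alpha)^{n+\ell-1}\le(\theta N^\alpha)^2$.

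(b) Take $x_0=a/K$ and $\mu_0=e^{-2a-2}/K$. At this point, $P_k\le e^{a+1}$ implies $P_{k+1}\le(1+(a+1)/K)P_k$. By induction $P_k\le e^{(a+1)k/K}$ for $k\le K$, so $\sum c_{n\ell}x_0^n\mu_0^\ell\le e^{a+1}$.

The ratios $\xi_i=\eta G_i/x_0=hG_i/a$ and $\zeta=\eta LR^2/\mu_0=e^{2a+2}hLR^2$ are at most one. By Lemma A.1, every monomial of $Q_K$ satisfies $\xi_i^n\zeta^\ell\le\xi_i(\xi_i+\zeta)$. Since $a\ge1$ and $p\ge2$, Lemma 3.4 gives

$$\|D_t\|\le\frac{Re^{a+1}}{h}\cdot\frac1N\sum_i\xi_i(\xi_i+\zeta)\le e^{3a+3}hR\Gamma(\Gamma+LR^2).\qquad\square$$

### A.2 Upper bounds

**Lemma A.2** (Descent with small drift). *Suppose Assumptions 3.1–3.3 hold, and use the constants (5). Let $h$ be constant with $5h(\Gamma+LR^2)\le1$. If $\|D_t\|\le\varepsilon/4$ in every round where (4) holds, then (4) holds for all $t<\tau_\varepsilon$, and $\tau_\varepsilon\le2E_0/(h\varepsilon^2)$.*

*Proof.* We show by induction that, for $t<\tau_\varepsilon$,

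$$\|V_{t+1}-V_t\|\le\tfrac54h\|\nabla J(V_t)\|,\qquad J(V_{t+1})\le J(V_t)-\tfrac h2\|\nabla J(V_t)\|^2.\tag{13}$$

Suppose (13) holds in all earlier rounds. Then $J(V_t)\le J(V_0)$ and $\sum_{u<t}h\|\nabla J(V_u)\|^2\le2E_0$. All these gradient norms exceed $\varepsilon$, so

$$\|V_t\|\le R_0+\frac5{4\varepsilon}\sum_{u<t}h\|\nabla J(V_u)\|^2\le R.$$

Smoothness and the lower bound on $F$ give $\|\nabla F(g(V_t))\|^2\le2L(J(V_t)-F^\star)\le2LE_0$. Minkowski's inequality and Assumption 3.3 now yield (4). Hence $\|D_t\|\le\|\nabla J(V_t)\|/4$, which proves the first part of (13).

Since $\|\nabla J(V_t)\|\le\Gamma R$, the step $\Delta=V_{t+1}-V_t$ has norm at most $R/4$. Inequality (10) also holds for $J$, with $\Gamma$ in place of $G_i$. For $d\le R/4$, its right side is at most $\frac32(\Gamma+LR^2)d$. Integrating along the step gives

$$J(V_{t+1})-J(V_t)\le\langle\nabla J(V_t),\Delta\rangle+\tfrac34(\Gamma+LR^2)\|\Delta\|^2\le\Big(-\frac34+\frac{15}{64}\Big)h\|\nabla J(V_t)\|^2.$$

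This proves (13). Each round before $\tau_\varepsilon$ decreases $J$ by at least $h\varepsilon^2/2$, which bounds $\tau_\varepsilon$. □

#### A.2.1 Proof of Theorem 3.6

*Proof.* (a) The stepsize gives $\theta=\min\{\delta,\sqrt\delta N^{-\alpha}\}$, so $\theta\le\theta N^\alpha\le1$. Whenever (4) holds, Lemma 3.5(a) gives $\|D_t\|\le5R\Gamma\delta\le\varepsilon/4$. Lemma A.2 yields (6).

(b) Put $a=\log N/(4p)$, so that $h=a/(\Gamma N^{1/p})$. Then

$$e^{3a}h=\frac{a}{\Gamma}N^{-1/(4p)}\longrightarrow0.$$

For large $N$, independently of $K$, we thus have $a\ge1$, $\theta\le1$ and $hLR^2\le e^{-2a-2}$, and the bound in Lemma 3.5(b) is at most $\varepsilon/4$. Apply Lemma A.2. □

#### A.2.2 Proof of Proposition 3.9

*Proof.* Suppose (4) holds. A guarded client contributes nothing to $D_t$. For any other client, both $5hG_i$ and $5hLR^2$ are at most one. Lemma A.1 and (12) then give

$$Q_K(\eta G_i,\eta LR^2)\le5hG_i\,(5hG_i+5hLR^2).$$

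Averaging and using Lemma 3.4, we obtain $\|D_t\|\le25hR\Gamma(\Gamma+LR^2)=5R\Gamma\delta\le\varepsilon/4$. Lemma A.2 uses only the definition of $D_t$, so it applies to the guarded method. By (4) and Markov's inequality, the guarded fraction is at most $(5h\Gamma)^2\le\delta^2$. □

### A.3 Lower bounds

#### A.3.1 Proof of Lemma 4.1

*Proof.* We maintain that $y>0$ and that at least one of the following holds:

$$\text{(i) }\ 0\le z\le y,\qquad\qquad\text{(ii) }\ y^2\ge\max\{4H,\ 8q/3\}.$$

Initially (i) holds. We first check the growth claim under this invariant. If $z\ge0$, then $s\ge y$, so $y^+\ge(1+\eta q)y$. If $z=-uy$ with $u>0$, then (ii) holds, and

$$m\ge y^2\big(u^2-\tfrac12\big)_+\ge\tfrac{8q}3\big(u^2-\tfrac12\big).$$

Consequently,

$$\frac{y^+}y-1\ge\eta q\Big(\frac23u^2-u+\frac23\Big)\ge\frac7{24}\eta q\ge\frac{\eta q}4.$$

In particular $y$ increases, so (ii) persists once it holds.

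Now suppose (i) holds. Then $y^+-z^+=y-z+\eta m(y/4+z)\ge0$, so (i) persists unless $z^+<0$. In that case (8) forces $z>0$ and $mz>qs\ge2qz$. Thus $m>2q$, and

$$\tfrac34y^2\ge z^2-\tfrac14y^2>H+2q.$$

Since $q\ge H$, this implies (ii). □

#### A.3.2 Proof of Lemma 4.2

*Proof.* **Choosing the outlier.** Let $\lambda_q=1+2\eta q$. Call $q$ *exceptional* if

$$2\sqrt H<\lambda_q^kY<10\sqrt q\qquad\text{for some }1\le k\le K.$$

Suppose that $100H$ and $H$ are both exceptional, with indices $k$ and $k'$ respectively. Then $\rho=\lambda_{100H}^k/\lambda_H^{k'}$ lies in $(1/5,50)$. However, $50\le\lambda_{100H}/\lambda_H\le100$. If $k\ge k'$, this gives $\rho\ge50$. If $k<k'$, it gives $\rho\le100^{K-1}/\lambda_H<1/5$. Both are contradictions. Fix a value $q$ that is not exceptional, and write $\lambda=\lambda_q$.

**The linear phase.** Let $k_0$ be the first index in $\{1,\dots,K\}$ with $\lambda^{k_0}Y>2\sqrt H$, or $\infty$ if there is none. For $k\le\min\{k_0,K\}$,

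$$y_k=\frac{\lambda^k+1}2Y,\qquad z_k=\frac{\lambda^k-1}2Y.$$

Indeed, these formulas solve (8) while $m=0$. We have $m=0$ at $k=0$, and also for $1\le k<k_0$ because then $0\le z_k\le\sqrt H$. For the latter indices $y_k^2\le4H$, so Lemma 4.1 gives $y_{k+1}\ge\eta Hy_k/4\ge\eta y_k^3/16$. This finishes the proof if $k_0=\infty$.

**The cubic phase.** Otherwise $s_{k_0}=\lambda^{k_0}Y\ge10\sqrt q$, by the choice of $q$. Since $\lambda\ge7$, we have $z_{k_0}\ge\frac37s_{k_0}$ and $\frac12s_{k_0}\le y_{k_0}\le\frac47s_{k_0}$. The iterate therefore lies in

$$\mathcal C=\big\{(y,z):\ |z|\ge\tfrac34y,\ \ z^2\ge18q,\ \ y\ge2\sqrt q\big\}.$$

On $\mathcal C$ we have $|s|\le\frac73|z|$ and

$$m\ge z^2\Big(1-\frac49-\frac1{18}\Big)=\frac{z^2}2\ge9q.$$

Using $\eta q\ge1$ in (8), we obtain

$$|z^+|\ge\eta|z|\Big(m-\frac{10q}3\Big)\ge\frac{17}{27}\eta m|z|,\qquad y^+\le\eta|z|\Big(\frac{11q}3+\frac m3\Big)\le\frac{20}{27}\eta m|z|.$$

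Thus $|z^+|\ge\frac34y^+$ and $|z^+|\ge|z|$. Also $y^+\ge y$ by Lemma 4.1. Hence $\mathcal C$ is invariant.

Finally, $qs\ge-my/8$ on $\mathcal C$. This is clear if $s\ge0$. If $s<0$, then $|z|>y$, and $H\le q\le y^2/4$ gives

$$m\ge z^2-y^2\ge2y|s|,\qquad\text{so}\qquad q|s|\le\frac{qm}{2y}\le\frac{my}8.$$

Therefore $y^+\ge\eta my/8\ge\eta z^2y/16\ge\eta y^3/32$ throughout $\mathcal C$. □

#### A.3.3 Proof of Theorem 3.7

*Proof.* **The assumptions.** All losses in Section 4 are convex, and their gradients have Lipschitz constant at most $1+17/16<3$. At every $W$, an outlier's gradient differs from $\nabla F$ by at most $200H+1$. An ordinary client's gradient differs by at most $4/N+\sqrt2\,b$. Since $b\to0$ and $4^{1/p}\le2$, the $p$-th power mean of these differences is at most

$$(4/N)^{1/p}(200H+1)+4/N+\sqrt2\,b\le\tfrac45\sigma+o(1).$$

So Assumption 3.3 holds for large $N$. By (7), $\min J=F^\star=0$. Also $\|V_0\|=3\sqrt2<5$ and $J(V_0)\le\varphi(9)<8$. We take $N\ge12$ large enough that $b\le1$.

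**Reduction to one round.** If $Y_t\ge3/2$, then

$$\|\nabla J(V_t)\|=\sqrt2\,(1-4/N)Y_t>1,\qquad J(V_t)\ge\tfrac34(1-4/N)\ge\tfrac12.$$

It suffices to find $\kappa\in(0,1)$ such that one round, with any $\eta>0$, maps every $Y\ge1$ to

$$Y^+\ge(1-\kappa)Y.\tag{14}$$

Induction and Bernoulli's inequality then give $Y_t\ge3(1-\kappa t)\ge3/2$ for $t\le1/(2\kappa)$.

By (9), an ordinary client ends the round at $\Pi Y$, where $\Pi$ is a product of $K$ numbers in $[1-2\eta,1]$. By Lemma 4.1, every outlier ends with first coordinate at least $Y$.

**Part (a).** Expanding the product gives

$$|\Pi-1|\le(1+2\eta)^K-1\le3^K\eta\max\{1,\eta\}^{K-1}.\tag{15}$$

Let $j$ attain the maximum in (2), and put $\nu=n_j+\ell_j-1$. Since $\alpha>0$, we have $n_j/p-1=\alpha\nu$. Since $n_j\ge K$, we have $\nu\ge K-1\ge1$.

Suppose $\eta H\ge100^K$, and take the outlier supplied by Lemma 4.2. Apply Lemma 4.1 to its first $j$ steps and Lemma 4.2 to the remaining $K-j$. As $Y\ge1$,

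$$y_K\ge(\eta/32)^{\ell_j}(\eta H/4)^{n_j}\,Y.$$

Lemma 4.1 also gives $y_K\ge2Y$. Substituting the value of $H$, we find $c_1=c_1(K,p,\sigma)>0$ such that

$$\frac{y_K-Y}{NY}\ge\frac{y_K}{2NY}\ge c_1\eta^{\nu+1}N^{n_j/p-1}=c_1\eta\,(\eta N^\alpha)^\nu.\tag{16}$$

Set $C=\max\{1,3^K/c_1\}$ and $\kappa=3^KCN^{-\alpha}$. Because $0<\alpha<1/p$, for large $N$ we have $\kappa<1$ and $CN^{-\alpha}H\ge100^K$.

- If $\eta<CN^{-\alpha}$, then $\eta<1$, and (15) gives (14).
- If $\eta\ge CN^{-\alpha}$, then (16) applies. Since $N^\alpha\ge C$, we have $\eta N^\alpha\ge C\max\{1,\eta\}$. The right side of (16) is therefore at least the right side of (15), and $Y^+\ge Y$.

This proves (a) with $c=1/(2\cdot3^KC)$.

**Part (b).** Set $\kappa=16\log N/H$, and take $N$ large enough that $\kappa<1$ and $H\ge8e$. By Lemma 4.1, every outlier ends at $y_K\ge(1+\eta H/4)^KY$.

- If $K\eta\le\kappa/2$, then $\eta\le1/2$ and $\Pi\ge(1-2\eta)^K\ge1-\kappa$. This gives (14).
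- If $K\eta>\kappa/2$ and $\eta\le1/2$, then $\Pi\ge0$. The function $u\mapsto(1+2\log N/u)^u$ is increasing and $K\ge\log N$, so
$$y_K/Y\ge(1+2\log N/K)^K\ge3^{\log N}\ge N.$$
Hence $Y^+\ge Y$.
- If $\eta>1/2$, then $|\Pi|\le(2\eta)^K$, while each outlier has $y_K/Y\ge(2\eta)^K(H/8)^K\ge N(2\eta)^K$. Hence $Y^+/Y\ge4(2\eta)^K-(2\eta)^K\ge1$.

Thus (14) holds for every stepsize, and $1/(2\kappa)=\sigma N^{1/p}/(16000\log N)$. □

#### A.3.4 Proof of Corollary 3.8

*Proof.* The upper bounds are Theorem 3.6. The lower bounds follow from Theorem 3.7, except when $K$ is fixed and $\alpha=0$. In that case the instance of Section 4 has $\|\nabla J(V_0)\|>1$, so $\mathcal T_{K,p}(N)\ge1$. □
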